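# The Pairwise Resolution Limit of Diffusion LMS with Adaptive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Richard and Sayed equipped diffusion LMS with a clustering rule in which each node weights its neighbors by inverse squared distances. We ask how different two tasks must be for this rule to keep them apart. We consider a small step-size $\mu$, bounded tasks in dimension $L\ge2$, white Gaussian data with the same variances at all nodes, and no exchange of gradients. Let $\zeta$ be the steady-state mean-square deviation (MSD) of non-cooperative LMS. On any network where close tasks occur on disjoint links and the other links join sufficiently distant tasks, we prove a sharp threshold at squared task distance $2\zeta\log(1/\mu)$. Below it, the two estimates fuse near the midpoint of their tasks. Above it, they separate and their MSD is asymptotic to $\zeta$. It follows that, on every connected network, the worst-case MSD exceeds $\zeta$ by a factor of order at least $\log(1/\mu)$. For two nodes this factor is $(\frac12+o(1))\log(1/\mu)$. We also determine the corresponding constants for the normalized-gradient version of the rule.

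## I. Introduction

Diffusion strategies let networked agents learn from streaming data by alternating local adaptation with averaging over neighbors. When the agents have different tasks, averaging lowers the variance but creates a bias. Chen, Richard and Sayed [1] quantified this trade-off for fixed combination weights. Building on [2], they then proposed weights that are inversely proportional to squared distances between current estimates, so that clusters form without supervision. They demonstrated the rule by simulation. A related rule appears in [3].

The analysis of such weights is difficult because they act on the same estimates from which they are computed. The closest theoretical results, by Zhao and Sayed [4] and Khawatmi, Sayed and Zoubir [5], concern different algorithms. These apply threshold tests with the help of auxiliary iterates that the clustering decisions do not affect, and their error probabilities decay exponentially when the tasks are a fixed distance apart. Other approaches combine several diffusion strategies [6], learn a task graph [7], or mix gradients through a server [8]. To our knowledge, the steady state of the rule in [1] has not been determined for tasks that approach each other.

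This motivates the following question: *what is the smallest task difference that the rule resolves, and what is lost just below it?* For two nodes, plain averaging stops being useful at squared task distance $2\zeta$. We shall prove that the rule keeps the estimates together up to $2\zeta\log(1/\mu)$. The setting is that of small step-sizes, uniform white Gaussian data, bounded tasks, $L\ge2$ and no gradient exchange. In this setting we obtain three results.

- On every network, the MSD is asymptotic to $\zeta$ if all neighboring tasks are at squared distance at least a large constant times $\zeta\log(1/\mu)$.
- If closer tasks are allowed on disjoint links, each such pair has the sharp threshold above, with an explicit MSD on either side.
- The worst-case ratio to non-cooperative LMS grows at least logarithmically on every connected network. For two nodes we find its exact leading term.

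These results hold for long-run averages from any initial condition, so the loss is not caused by initialization.

Several ideas come from elsewhere. The rule turns out to produce an attraction inversely proportional to distance, as in Keller–Segel particle systems, whose collisions are studied through Bessel processes [9], [10]. We use Lyapunov functions in the manner of Lamperti's method [11], together with the classical Hopf barrier. The worst-case loss resembles that of Hodges' estimator [12].

**Notation.** The Euclidean norm is $|\cdot|$, and $x_+=\max(x,0)$. The neighborhood $\mathcal N_k$ includes $k$. Positive constants $c,C$ may change from line to line. They may depend on the network and the fixed model parameters, but not on $\mu$, the tasks or the stationary law. All asymptotic statements are for $\mu\to0$, with the same uniformity. A quantity is *negligible* if it is $O(\mu^j)$ for every $j$.

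## II. Multitask problems and adaptive clustering

### A. Modeling assumptions

We fix a connected undirected network of $N\ge2$ nodes. Node $k$ observes
$$d_k(n)=x_k^\top(n)w_k^\star+z_k(n).$$

**Assumption 1 (Uniform Gaussian data).** The variables $x_k(n)\sim\mathcal N(0,\sigma_x^2I_L)$ and $z_k(n)\sim\mathcal N(0,\sigma_z^2)$ are all independent, with $\sigma_x,\sigma_z>0$ and $L\ge2$. The tasks may depend on $\mu$, and satisfy $|w_k^\star|\le R$ for a fixed $R>0$.

Define
$$\zeta=\frac{\mu\sigma_z^2L}{2},\qquad \Lambda=\log\frac1{\mu\sigma_x^2},\qquad \rho_{k\ell}=\frac{|w_k^\star-w_\ell^\star|^2}{2\zeta\Lambda}.$$
Non-cooperative LMS has steady-state MSD $(1+O(\mu))\zeta$. The number $\rho_{k\ell}$ measures task separation on the scale that will prove critical.

**Assumption 2 (Close tasks come in pairs).** There is a set $\mathcal M$ of pairwise disjoint links, possibly empty, such that $\rho_{k\ell}\le\lambda$ on $\mathcal M$ and $\rho_{k\ell}\ge K$ on all other links.

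Here $\lambda\ge1$ is an arbitrary constant, and $K$ will be a sufficiently large constant. Assumption 1 is in force throughout. Assumption 2 is used only where stated.

### B. Diffusion LMS with adaptive clustering

We omit the time index and mark the next iterate by a superscript $+$. Algorithm 1 of [1], without gradient exchange, reads
$$\begin{aligned}
\psi_k&=w_k+\mu g_k, & g_k&=x_k(d_k-x_k^\top w_k),\\
p_k&=\varphi(q_k), & q_k&=x_k(d_k-x_k^\top\psi_k),\\
w_k^+&=\sum_{\ell\in\mathcal N_k}a_{\ell k}\psi_\ell,\quad & a_{\ell k}&\propto|\psi_k+\mu p_k-\psi_\ell|^{-2},
\end{aligned}\tag{1}$$
where the weights at each node sum to one. If one of the distances vanishes, we set $w_k^+=\psi_k+\mu p_k$.

The *plain rule* has $\varphi(q)=q$, and the *normalized rule* has $\varphi(q)=q/(|q|+\xi)$ with $\xi>0$. We allow any Lipschitz map $\varphi(q)=\beta(|q|)q$ with $\beta$ continuous and positive on $[0,\infty)$. The threshold depends on this map only through
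$$\kappa=\frac{2\,\mathbb E|\varphi(z_kx_k)|^2}{\mathbb E|z_kx_k|^2}-1.\tag{2}$$
The plain rule has $\kappa=1$.

## III. Performance analysis of adaptive clustering

Measuring weights in units of $\sigma_z/\sigma_x$, replacing $\mu$ by $\mu\sigma_x^2$ and rescaling $\varphi$ leaves $\kappa$ and $\rho_{k\ell}$ unchanged. In all proofs we therefore take $\sigma_x=\sigma_z=1$. With $v_k=w_k-w_k^\star$ and $v=\mathrm{col}\{v_k\}$, we have
$$q_k=(1-\mu|x_k|^2)g_k,\qquad \mathbb E_wg_k=-v_k,\qquad \mathbb E_wg_kg_k^\top=(1+|v_k|^2)I+2v_kv_k^\top,$$
where $\mathbb E_w$ is conditional on the current state. Put
$$\mathcal LF=\mathbb E_wF(w^+)-F(w),\qquad \Xi=1+\sum_k(|g_k|+|p_k|).$$
Each conditional moment of $\Xi$ is bounded when $v$ is bounded. Under a stationary law, $\mathbb E\,\mathcal LF=0$ for every integrable $F$.

### A. Mean weight behavior analysis

For $k\in\mathcal S\subset\mathcal N_k$, let $w_k^{\mathcal S}$ be the result of (1) when node $k$ uses only the nodes in $\mathcal S$. In particular, $w_k^{\{k\}}=\psi_k$. Write $Z_\ell=\psi_\ell-\psi_k-\mu p_k$.

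**Lemma 1 (Range of the interaction).** The update is continuous in the state and the data, and
$$|w_k^+-w_k^{\mathcal S}|\le C\sum_{\ell\in\mathcal N_k\setminus\mathcal S}\min\Big(\mu|p_k|,\frac{\mu^2|p_k|^2}{|Z_\ell|}\Big)\le C\sum_{\ell\in\mathcal N_k\setminus\mathcal S}\frac{\mu^2\Xi^2}{\mu+|w_\ell-w_k|}.\tag{3}$$
In particular, $|w^+-w|\le C\mu\Xi$.

*Proof.* We have $a_{\ell k}\le\min_i|Z_i|^2/|Z_\ell|^2$. Hence $w_k^+$ lies within $N\min_i|Z_i|\le N\mu|p_k|$ of $\psi_k+\mu p_k$, which also proves continuity. The same bound $N\mu|p_k|$ holds for $w_k^{\mathcal S}$. The first inequality now follows from
$$w_k^+-w_k^{\mathcal S}=\sum_{\ell\in\mathcal N_k\setminus\mathcal S}a_{\ell k}(\psi_\ell-w_k^{\mathcal S}),\qquad a_{\ell k}\le\min\Big(1,\frac{\mu^2|p_k|^2}{|Z_\ell|^2}\Big).$$
For the second, use $|Z_\ell|\ge|w_\ell-w_k|/2$ when $|w_\ell-w_k|\ge2\mu\Xi$, and the first term of the minimum otherwise. ∎

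When two estimates are within $O(\mu)$ of each other, their weights are strongly correlated with the gradient noise. This correlation is of the same order as the mean gradient, so we must check that it does not reverse the direction of adaptation.

**Lemma 2 (Restoring drift).** Suppose that nodes 1 and 2 use only each other, and let $m=(v_1+v_2)/2$. For $|v|\le1$,
$$\mathbb E_w(m^+-m)=-\mu Jm+O(\mu|v|^2+\mu^2),$$
where the state-dependent matrix $J$ satisfies $e^\top Je\ge1/24$ for every unit vector $e$.

*Proof.* Let $D=w_2-w_1$, $Y=\psi_2-\psi_1$ and $y=\mu p_1-Y/2$. Then
$$a_{21}=\frac12+\frac{y^\top Y}{2|y|^2+|Y|^2/2}.$$
Thus $a_{21}Y$ is Lipschitz in $\mu p_1$, uniformly in $Y$, and likewise at node 2. We may therefore replace $p_k$ by $\varphi(g_k)$ at a mean cost $O(\mu^2)$.

For $p=\varphi(g)$, define
$$f(g,W)=g+a(W-g),\qquad a=\frac{|p|^2}{|p|^2+|W-g-p|^2}.$$
Then $m^+-m=\mu F/2$, where
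$$F=f(g_1,D/\mu+g_2)+f(g_2,-D/\mu+g_1).$$

Hold $D$ fixed, and let $\mathbb E_0$ refer to the law of the gradients at $v=0$. Under this law they are independent and orthogonally invariant, with identity covariance. Since $f$ is jointly odd, the map $(g_1,g_2)\mapsto(-g_2,-g_1)$ changes the sign of $F$. It follows that
$$\mathbb E_0F=0,\qquad J:=\mathbb E_0Fg_1^\top=\mathbb E_0Fg_2^\top.$$
The law of $(x_k,d_k-x_k^\top w_k)$ has density $\exp(-g_k^\top v_k-(x_k^\top v_k)^2/2)$ relative to its law at $v_k=0$. Expanding in $v$, with $|F|\le C(|g_1|+|g_2|)$, gives $\mathbb E_wF=-2Jm+O(|v|^2)$.

It remains to bound the two contributions to $e^\top Je$. A subscript $e$ denotes the component along $e$.

*Response to the node's own gradient.* In $\mathbb E_0[g_ef_e(g,W)]$ with $W$ fixed, oddness allows us to average over $\pm W$. If $a_\pm$ are the corresponding weights, the average of $f$ is
$$\Big(1-\frac{a_++a_-}{2}\Big)g+\frac{a_+-a_-}{2}W.$$
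At fixed $|g|$, the difference $a_+-a_-$ increases with $g^\top W$. Reflecting $g_e$ shows that the second term contributes a nonnegative amount. The two distances $|\pm W-g-p|$ sum to at least $2|p|$, so
$$a_++a_-\le\max_{0\le h\le1}\Big[\frac1{1+(1-h)^2}+\frac1{1+(1+h)^2}\Big]=\max_{0\le h\le1}\frac{4+2h^2}{4+h^4}\le\frac54.$$
This contribution is therefore at least $3/8$.

*Response to the neighbor's gradient.* Scale lengths so that $|p|=1$, and put $Z=W-g-p$ and $r=|Z|$. Then
$$\frac{\partial f_e}{\partial W_e}=a-2a^2Z_e(Z+p)_e,\qquad 2Z_e(Z+p)_e\le Z^\top(Z+p)+r|Z+p|.$$
The last expression is at most $2r^2+2r$, and at most $2r^2+\frac12$ if $Z^\top p\le0$. The respective lower bounds for the derivative are
$$\frac{1-2r-r^2}{(1+r^2)^2}\ge-\frac12,\qquad \frac{\frac12-r^2}{(1+r^2)^2}\ge-\frac16.$$
These amount to $r^4-4r+3\ge0$ and $(r^2-2)^2\ge0$.

The values of $Z^\top p$ for $g$ and $-g$ sum to $-2(g+p)^\top p\le0$, so one of them is nonpositive. Averaged over $\pm g$, the derivative is thus at least $-1/3$. Reflecting $g_{1,e}$ gives
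$$\mathbb E_0[g_{1,e}f_e(g_2,-D/\mu+g_1)]\ge-\tfrac13.$$
The total is at least $\frac38-\frac13=\frac1{24}$. ∎

### B. Stability and localization

**Theorem 1 (Stability).** There is a constant $S$ such that, for every $j$ and all sufficiently small $\mu$, stationary laws exist and each satisfies
$$\mathbb E|v|^j\le C_j,\qquad \mathbb P(|v|>S)\le C_j\mu^j.$$
From any deterministic initial condition, every limit point of the time-averaged MSD is the MSD of a stationary law.

*Proof.* Let $M=\max_k|w_k|^2$, let $e_k$ be a unit vector along $w_k$, and put $\eta=\min(1,\min_k(x_k^\top e_k)^2)$. The mean of $\eta$ is a positive constant. We have
$$|\psi_k|^2\le|w_k|^2-\mu(x_k^\top w_k)^2+\mu d_k^2+\mu^2|g_k|^2.$$
Since the combination is convex, $M^+\le M+\mu H$ with $H=-\eta M+\sum_kd_k^2+\mu\sum_k|g_k|^2$. Here $\mathbb E_wH\le-cM+C$ and $\mathbb E_w|H|^j\le C_j(1+M)^j$.

Let $V=(M-S_0)_+$ for a large constant $S_0$. Taylor's formula and Young's inequality give
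$$\begin{aligned}\mathcal LV^{2j}&\le-c\mu V^{2j}+C_j\mu^2(1+V)^2V^{2j-2}+C_j\mu^{2j}(1+V)^{2j}\\&\le-\tfrac c2\mu V^{2j}+C_j\mu^{j+1}.\end{aligned}$$
Iteration gives $\limsup_n\mathbb EV(n)^{2j}\le C_j\mu^j$ from any initial point. By truncation, the same bound holds under every stationary law. The time-averaged laws are tight, and their limit points are stationary because the update is continuous. The moment bounds give convergence of the MSD along the same subsequences. ∎

From now on, $\mathbb P$ and $\mathbb E$ refer to an arbitrary stationary law. We next need to exclude long periods in which many nodes are stuck together far from their tasks. The following function controls all such configurations at once.

**Lemma 3 (Escape function).** There are constants $C_0,C_1$ and a function $0<U\le\mu^{-C_0}(1+|v|)^{C_0}$ such that, for small $\mu$,
$$\mu^{C_0}\le U\le\mu^{-C_0}\ \text{ if }|v|\le S+1,\qquad \mathcal LU\ge\mu U\ \text{ if }C_1\mu\le|v|^2\le S^2.$$

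*Proof.* Fix a unit vector $e$ and number the nodes so that $e^\top w_k^\star$ is nondecreasing. For each link $k<\ell$, let $y_{k\ell}=e^\top(w_\ell-w_k)$. With $\langle y\rangle=(y^2+\mu^2)^{1/2}$, set
$$T=\sum_{\text{links}}\operatorname{arsinh}\frac{y_{k\ell}}\mu,\qquad \omega=\max_{\text{links}}\frac{\mu}{\langle y_{k\ell}\rangle},\qquad B=-\log(\mu+|v|^2).$$

Assume $|v|\le S$. By (3), $|w^+-\psi|\le C\mu\omega\Xi^2$. The numbering then gives $\mathcal Ly_{k\ell}\ge-\mu y_{k\ell}-C\mu\omega$. The derivative of $\operatorname{arsinh}(y/\mu)$ is $1/\langle y\rangle$, its second derivative is at most $1/\langle y\rangle^2$ in modulus, and $\langle y\rangle\le\langle y+h\rangle(1+|h|/\mu)$. Hence
$$\mathcal LT\ge-C(\mu+\omega^2).\tag{4}$$
Also $\mathcal L|v|^2\le-\mu|v|^2+C\mu\omega^2+C\mu^2$. For $|v|^2\ge C_1\mu$ with $C_1$ large, convexity of $-\log$ yields
$$\mathcal LB\ge\mu/2-C\omega^2/C_1.\tag{5}$$

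We claim that, for small $\mu$ and $|v|\le S$,
$$\mathbb P_w(T^+-T\ge c\omega)\ge c.\tag{6}$$
Otherwise, take a sequence of counterexamples with $c,\mu\to0$. Pass to a subsequence along which the numbering is fixed, $v$ converges, and each $(w_\ell-w_k)/\mu$ converges in $\mathbb R^L\cup\{\infty\}$. The functions $h\mapsto[T(w+\mu h)-T(w)]/\omega$ have locally bounded first and second derivatives, so we may also assume that they converge locally in $C^1$ to some $T_\infty$. Their derivatives at zero in the direction $\mathrm{col}\{ke\}$ are at least 1. Thus some block $u=\nabla_kT_\infty(0)$ is nonzero.

By Lemma 1, $(w^+-w)/\mu$ converges to a continuous function $h(g)$ of the limiting gradients, obtained by deleting the links of infinite limiting length. Take $g_k=\varepsilon u$ and all other gradients zero. Then $h_\ell=0$ for $\ell\ne k$. Neighbors whose limiting position coincides with that of $k$ receive no more weight than $k$ itself, because $|p_k|\le|g_k+p_k|$. The remaining neighbors contribute $O(\varepsilon^2)$ by (3). Hence $h_k=a\varepsilon u+O(\varepsilon^2)$ with $a\ge1/N$, and $T_\infty(h)>0$ for small $\varepsilon$.

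This inequality persists on an open set of gradients. That set has positive probability because the gradients have full support. Fatou's lemma gives a contradiction, which proves (6).

Now let $U=\exp(A_1T+A_2B)$ and $\Theta=\log(U^+/U)$. Choose $A_2=2CA_1+4$, with $C$ from (4), and $C_1\ge A_2$. By (4) and (5),
$$\mathbb E_w\Theta\ge2\mu-C(A_1+1)\omega^2.$$
By Markov's inequality, we may add the condition $|w^+-w|\le C\mu$ to the event in (6). On that event $|B^+-B|\le C\mu/|v|$, so
$$\mathbb E_w\Theta_+^2\ge cA_1^2\omega^2-CA_2^2\mu/C_1.$$
Use $\exp\Theta\ge1+\Theta+\Theta_+^2/2$, and choose first $A_1$ and then $C_1$ large. This gives $\mathcal LU\ge\mu U$. The size bounds follow from the definition of $U$. ∎

For a link in $\mathcal M$, with endpoints labeled 1 and 2, write
$$D=w_2-w_1,\qquad \Delta=w_2^\star-w_1^\star,\qquad m=\frac{v_1+v_2}{2}.$$
Define
$$Q=\frac1\mu\Big[\sum_{\mathcal M}(|D|^2+|m|^2)+\sum_{k\text{ unpaired}}|v_k|^2\Big],\qquad b=\frac{KL\Lambda}{400},\qquad \mathcal G=\{Q\le b\}.$$

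Suppose that Assumption 2 holds with $K\ge16\lambda$. On $\mathcal G$, every $|v_k|$ is at most $\frac14\sqrt{KL\mu\Lambda}$. The estimates at the ends of any link outside $\mathcal M$ are then at least $\frac12\sqrt{KL\mu\Lambda}$ apart. By (3), deleting these links changes the update by at most
$$C\mu^2\Xi^2(K\mu\Lambda)^{-1/2}.\tag{7}$$
After the deletion, a pair satisfies
$$D^+=(1-a_{21}-a_{12})Y,\qquad Y=D+\mu(g_2-g_1),\tag{8}$$
so that $|D^+|\le|Y|$. Together with Lemma 2, this gives, on $\mathcal G$ and for small $\mu$,
$$\begin{aligned}
\mathcal L|D|^2&\le-\mu|D|^2-\mu|D-\Delta|^2+\mu|\Delta|^2+C\mu^2,\\
\mathcal L|m|^2&\le-\mu|m|^2/12+C\mu^2,\\
\mathcal L|v_k|^2&=-2\mu|v_k|^2+(L+o(1))\mu^2+O\big(\mu^2(K\mu\Lambda)^{-1/2}|v_k|\big)\quad(k\text{ unpaired}).
\end{aligned}\tag{9}$$
The constants in (7), (9) and the next proof do not depend on $\lambda$ or $K$.

**Theorem 2 (Localization).** Given $\lambda$ and $j$, there is a constant $K$ such that Assumption 2 implies $\mathbb P(\mathcal G^c)\le\mu^j$ for small $\mu$.

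*Proof.* On $\mathcal G$, we have $\mathcal LQ\le\mu(-Q/12+C\lambda\Lambda)$ by (9), and $\mathbb E_w|Q^+-Q|^i\le C_i[\mu(1+Q)]^{i/2}$. Let $F=\min(e^{\gamma Q},e^{\gamma b})$ for a small constant $\gamma>0$. The event $\gamma|Q^+-Q|>1$ has negligible probability, and $e^x\le1+x+x^2$ for $|x|\le1$. Up to a negligible term,
$$\mathcal LF\le\gamma\mu e^{\gamma Q}(-Q/24+C\lambda\Lambda)\quad\text{on }\mathcal G.$$
Outside $\mathcal G$ we have $\mathcal LF\le0$. Stationarity gives $\mathbb E[e^{\gamma Q};\mathcal G]\le e^{C\lambda\Lambda}$, and hence
$$\mathbb P(b/2<Q\le b)\le\mu^{cK-C\lambda}.\tag{10}$$

Next let $F=\min(U,\mu^{-C_0})\mathbf 1\{Q>b/2\}$. Then $\mathcal LF\ge0$ when $Q\le b/2$, and $\mathcal LF\ge-\mu^{-C_0}$ everywhere. For large $K$, the condition $Q>b$ implies $|v|^2\ge C_1\mu$. If also $|v|\le S$, a jump to $Q^+\le b/2$ or $|v^+|>S+1$ has negligible probability. Lemma 3 then gives $\mathcal LF\ge\mu^{C_0+1}/2$. By stationarity,
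$$\mathbb P(Q>b)\le3\mu^{-2C_0-1}\big[\mathbb P(b/2<Q\le b)+\mathbb P(|v|>S)\big].$$
Apply (10) and Theorem 1, and take $K$ large. ∎

## IV. Resolution of close tasks

All test functions in this section are bounded by $\mu^{-C_2}(1+|v|)^{C_2}$, where $C_2$ depends only on $\lambda$, $L$ and $\kappa$. By Theorems 1 and 2 and the Cauchy–Schwarz inequality, we can fix $K$ so that $\mathcal G^c$ contributes at most $\mu^{j'}$ to $\mathbb E\,\mathcal LF$, for any prescribed $j'$. We take $j'$ large in terms of $\lambda$, $L$ and $\kappa$, and omit these remainders as well as negligible terms. Drift estimates below are made on $\mathcal G$, and constants may now depend on $\lambda$ and $K$.

### A. Behavior of the gap between two estimates

Fix a link of $\mathcal M$, with separation $\rho$. Put
$$X=D/\sqrt\mu,\qquad r=|X|,\qquad t=\Delta/\sqrt\mu,\qquad h=X^+-X.$$
Then $|t|^2=\rho L\Lambda$. Define the differential operator
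$$\mathcal AF=\operatorname{trace}\nabla^2F+\Big(t-X-(\kappa+1)L\frac X{r^2}\Big)^{\!\top}\nabla F.$$

**Lemma 4 (One-step expansion).** Let $\max(1,1/r)\le s\le\mu^{-1/2}$. Suppose that $F$ has a Lipschitz Hessian on the ball of radius $1/(2s)$ about $X$, and that its derivatives of orders $i=1,2,3$ are $O(s^i\Phi)$ there. Then
$$\mathbb E_w\big[F(X^+)-F(X);\,|h|\le\tfrac1{2s}\big]=\mu\mathcal AF(X)+O\big(\mu\Phi(\sqrt\mu\,s^3+\mu^{1/3}s^2+\Lambda^{-1/2}s)\big).$$
Moreover, $\mathbb P_w(|h|>\frac1{2s})\le C_j(\sqrt\mu\,s)^j$ for every $j$.

*Proof.* In (8),
$$a_{21}Y=\mu^2|p_1|^2\frac D{|D|^2}+O\Big(\frac{\mu^3\Xi^3}{|D|^2}\Big).$$
This follows by expansion if $|D|\ge4\mu\Xi$, and from (3) otherwise. The same formula holds for $a_{12}Y$ with $p_2$. By (2), $\mathbb E_w|p_k|^2=(\kappa+1)L/2+O(\mu^{1/3})$ on $\mathcal G$. Including the error (7), we obtain
$$\begin{aligned}
\mathbb E_wh&=\mu\Big[t-X-(\kappa+1)L\frac X{r^2}+O\Big(\frac{\sqrt\mu}{r^2}+\frac{\mu^{1/3}}r+\Lambda^{-1/2}\Big)\Big],\\
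\mathbb E_whh^\top&=\mu\big[2I+O(\sqrt\mu/r+\mu^{1/3})\big],\qquad \mathbb E_w|h|^j\le C_j\mu^{j/2}.
\end{aligned}$$
Apply Taylor's formula. Its remainder, and the cost of removing the truncation from the first two moments, are both $O(\Phi s^3\mathbb E_w|h|^3)$. The last assertion is Markov's inequality. ∎

The operator suggests where the threshold lies. Its formal invariant density is $r^{-(\kappa+1)L}e^{-|X-t|^2/2}$. For $\kappa>0$, cutting off the singularity at the step length $r=\sqrt\mu$ gives the origin a mass $\mu^{(\rho-\kappa)L/2+o(1)}$ relative to the neighborhood of $t$. This is only a heuristic, since the expansion fails at the cutoff. The next theorem establishes the threshold for the actual recursion.

**Theorem 3 (Resolution limit).** For every $\lambda$ there is a constant $K$ with the following property. Under Assumptions 1 and 2, for every $\varepsilon>0$ and all sufficiently small $\mu$, each link $(k,\ell)\in\mathcal M$ satisfies
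$$\mathbb P\big(|w_k-w_\ell|\ge\sigma_z\sqrt\mu\big)\le\mu^{(\kappa-\rho_{k\ell})L/2-\varepsilon},\tag{11}$$
$$\mathbb P\big(|w_k-w_\ell|\le3\sigma_z\sqrt\mu\big)\le\mu^{(\rho_{k\ell}-\kappa_+)L/2-\varepsilon}.\tag{12}$$

*Proof.* In each case we may assume that the exponent is positive.

*Proof of (11).* Take $\tau\in(2,2+\kappa L)$ and $t_1=|t|+1$. Define
$$G(r)=r^{\tau-1}e^{(t_1-r)_+^2/2},\qquad F(X)=\int_0^rG(u)\,du.$$
Then
$$\mathcal AF\le G'+G\Big(|t|-r-\frac{\kappa L+1}r\Big)\le-G\Big(\frac{2+\kappa L-\tau}r+1\Big).$$

Let $r_0=\mu^{1/2-\delta}$ for a small $\delta>0$. For $r\ge r_0$, apply Lemma 4 with $s=1/r+t_1$ and $\Phi=G/s$. The error is $o(\mu G(1/r+1))$, and large jumps are negligible. Thus $\mathcal LF\le-c\mu G/r$, which is at most $-c\mu$ when $r\ge1$.

For $r<r_0$, the event $r^+>2r_0$ is negligible, so $\mathcal LF\le Cr_0^\tau e^{t_1^2/2}$. Stationarity gives
$$\mathbb P(r\ge1)\le\mu^{\tau(1/2-\delta)-1-\rho L/2-o(1)}.$$
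Choosing $\tau$ close to $2+\kappa L$ and $\delta$ small proves (11).

*Proof of (12).* Here $|t|$ is of order $\sqrt\Lambda$. Put $\theta=\Lambda^{2/3}$, so that $|t|=o(\theta)$ and $e^{C\theta}=\mu^{-o(1)}$. We compare the mass near the origin with that of a shell, then with that of one ball, and finally bound the latter.

*Step 1.* Take $\tau$ slightly larger than $2+\kappa_+L$. Let $F_1=r^\tau e^{\theta r}$ and $s=\tau/r+\theta$. For $r\le1$,
$$\frac{\mathcal AF_1}{F_1}\ge\frac{\tau(\tau-2-\kappa L)}{r^2}+\frac{\theta(2\tau-1-\kappa L)-\tau(|t|+r)}r+\theta(\theta-|t|-r)\ge cs^2.$$
Let $A$ be a large constant, and let $F_0$ be the value of $F_1$ at $r=A\sqrt\mu$. Set $F=(F_1-F_0)_+\chi(r)$, where $\chi\ge0$ is smooth, equals 1 on $[0,2]$ and vanishes on $[3,\infty)$.

For $A\sqrt\mu\le r\le1$, use Lemma 4 with $\Phi=F_1$. Since $F\ge0$, large jumps cost at most $CF_1(\sqrt\mu s)^3$. All errors are therefore at most $(C/A+o(1))\mu s^2F_1$, and
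$$\mathcal LF\ge c\mu r^{\tau-2}\ge c\mu^{\tau/2}.$$

For $r<A\sqrt\mu$, consider the event on which $1\le|x_k|\le2$ for all $k$, $|z_k|\le1$ for $k\ne2$, and $A'\le z_2\le2A'$. Its probability is a positive constant. On it, $|g_1|+|p_1|\le C$, $|g_2|\ge A'/2$, and $p_2$ is a positive multiple of $g_2$. For large $A'$ we get $|Y+\mu p_2|\ge\mu|p_2|$, so $a_{12}\le1/2$ in (8). Also $a_{21}|Y|\le C\mu$ by (3). Hence $2A\sqrt\mu\le r^+\le1$ if $A'$ is large enough. As $F(X)=0$, we again have $\mathcal LF\ge c\mu^{\tau/2}$.

Finally, $\mathcal LF\ge-\mu^{1-o(1)}$ for $1<r<3$ by Lemma 4, and $\mathcal LF\ge0$ for $r\ge3$. Stationarity gives
$$\mathbb P(r\le1)\le\mu^{1-\tau/2-o(1)}\,\mathbb P(1\le r\le3).\tag{13}$$

*Step 2.* For $1\le|y|\le3$, let $F=(e^{-\theta|X-y|^2}-e^{-\theta/4})_+$. On $1/8\le|X-y|\le1/2$,
$$\mathcal Ae^{-\theta|X-y|^2}=\big(4\theta^2|X-y|^2+O(\theta|t|)\big)e^{-\theta|X-y|^2}.$$
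Lemma 4 with $s=\theta$ gives $\mathcal LF\ge\mu^{1+o(1)}$ on this annulus and $\mathcal LF\ge-\mu^{1-o(1)}$ on the inner ball. Elsewhere $\mathcal LF\ge0$. Therefore
$$\mathbb P(|X-y|\le1/2)\le\mu^{-o(1)}\,\mathbb P(|X-y|\le1/8).$$
The shell $1\le|y|\le3$ is connected because $L\ge2$. A finite cover and chains of boundedly many balls give, with $y_0=2t/|t|$,
$$\mathbb P(1\le r\le3)\le\mu^{-o(1)}\,\mathbb P(|X-y_0|\le1/8).\tag{14}$$

*Step 3.* For $0<\gamma<1$, let $F_2=e^{\gamma|X-t|^2/2}$ and $F=\min(F_2,e^{\gamma(|t|-1)^2/2})$. On the ball $|X-t|\le|t|-1$ we have $r\ge1$, and so
$$\mathcal AF_2/F_2\le\gamma L-\gamma(1-\gamma)|X-t|^2+C|X-t|.$$
Lemma 4 with $s=1+|X-t|$ gives $\mathcal LF\le\mu(C-F)$ on this ball. Outside it, $\mathcal LF\le0$. Hence $\mathbb E[F;|X-t|\le|t|-1]\le C$, and
$$\mathbb P(|X-y_0|\le1/8)\le Ce^{-\gamma(|t|-3)^2/2}=\mu^{\gamma\rho L/2-o(1)}.\tag{15}$$
Combine (13)–(15), with $\gamma$ close to 1 and $\tau$ close to $2+\kappa_+L$, to obtain (12). ∎

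### B. Mean-square error behavior analysis

For a link of $\mathcal M$, let $\mathrm{MSD}_{k\ell}=\frac12\mathbb E(|v_k|^2+|v_\ell|^2)$. In the notation above,
$$\mathrm{MSD}_{k\ell}=\mathbb E|m|^2+\tfrac14\mathbb E|D-\Delta|^2.\tag{16}$$

**Theorem 4 (Steady-state MSD).** In the setting of Theorem 3, fix $\varepsilon>0$.

1. Every link of $\mathcal M$ has $\mathrm{MSD}_{k\ell}\le\frac12\rho_{k\ell}\zeta\Lambda+O(\zeta)$.
2. If $\rho_{k\ell}\le\kappa-\varepsilon$ on such a link, then $\mathrm{MSD}_{k\ell}=\frac12\rho_{k\ell}\zeta\Lambda+O(\zeta\sqrt\Lambda)$.
3. If $\rho_{k\ell}\ge\kappa_++\varepsilon$ on such a link, then $\mathrm{MSD}_{k\ell}=(1+o(1))\zeta$.
4. Every unpaired node has $\mathbb E|v_k|^2=(1+o(1))\zeta$.

*Proof.* Taking stationary expectations in (9) gives item 4, together with
$$\mathbb E|m|^2=O(\mu),\qquad \mathbb E|D-\Delta|^2\le|\Delta|^2+O(\mu).$$
Since $|\Delta|^2=2\rho\zeta\Lambda$, item 1 follows from (16).

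In item 2, (11) and the bound $r=O(\sqrt\Lambda)$ on $\mathcal G$ give $\mathbb Er=O(1)$. Thus
$$\mathbb E|D-\Delta|^2\ge|\Delta|^2-2\mu|t|\,\mathbb Er=|\Delta|^2-O(\mu\sqrt\Lambda),$$
which is the required lower bound.

For item 3, let $V=(|v_1|^2+|v_2|^2)/\mu$. For $r\ge3$, (3) and (7) give
$$\mathcal LV=\mu\big[2L-2V+O\big(\sqrt V(r^{-1}+\Lambda^{-1/2})\big)+o(1)\big].$$
Since $|t|\le r+\sqrt{2V}$, we have $1/r\le(1+\sqrt V)/|t|$ there. The error in brackets is therefore $o(1+V)$.

Apply stationarity to $V\chi_1(r)$, where $\chi_1$ is smooth, vanishes on $[0,1]$ and equals 1 on $[2,\infty)$. Up to negligible terms, its drift is $\mathcal LV$ for $r\ge3$ and zero for $r\le1/2$. In between, the increment of $v/\sqrt\mu$ has, in the two relevant blocks, mean $O(\mu\sqrt\Lambda)$ and second moment $O(\mu)$. The drift there is thus $O(\mu\Lambda^2)$. By (12), $\Lambda^2\mathbb P(r\le3)\to0$. Hence $\mathbb EV=L+o(1)$, which is item 3. ∎

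### C. Performance comparison with non-cooperative LMS

Let $\mathrm{MSD}^{\mathrm{network}}=\mathbb E|v|^2/N$. Let $\mathcal W(\mu)$ be the supremum of $\mathrm{MSD}^{\mathrm{network}}/\zeta$ over all tasks with $|w_k^\star|\le R$ and all stationary laws. Finally, let $\nu\ge1$ be the largest number of pairwise disjoint links in the network.

**Theorem 5 (Adaptive clustering vs. non-cooperative LMS).** Under Assumption 1 alone, the following hold.

1. There is a constant $K$ such that $\mathrm{MSD}^{\mathrm{network}}=(1+o(1))\zeta$ whenever $\rho_{k\ell}\ge K$ on every link.
2. On every connected network,
$$\liminf_{\mu\to0}\frac{\mathcal W(\mu)}{\log(1/\mu)}\ge\frac{\kappa_+\nu}N.$$
3. For $N=2$,
$$\lim_{\mu\to0}\frac{\mathcal W(\mu)}{\log(1/\mu)}=\frac{\kappa_+}2.$$

*Proof.* Item 1 is Theorem 4 with $\mathcal M=\emptyset$.

For item 2 we may assume $\kappa>0$. Choose $\nu$ disjoint links. Assign distinct fixed points of the open ball of radius $R$ to these pairs and to the remaining nodes. Then move the two tasks of each pair apart until $\rho=\kappa-\varepsilon$. Assumption 2 holds for small $\mu$, and Theorem 4 gives, under every stationary law,
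$$\mathrm{MSD}^{\mathrm{network}}=\Big(\frac{(\kappa-\varepsilon)\nu}N+o(1)\Big)\zeta\Lambda.$$
Let $\varepsilon\to0$.

For item 3, separations $\rho\ge K$ are covered by item 1. For $\rho\le K$, apply Theorem 4 with this $K$ in the role of $\lambda$ and with the only link in $\mathcal M$. If $\rho\ge\kappa_++\varepsilon$, the MSD is $(1+o(1))\zeta$. Otherwise it is at most $\frac12(\kappa_++\varepsilon)\zeta\Lambda+O(\zeta)$. This matches item 2. ∎

For the plain rule, the threshold is
$$|w_k^\star-w_\ell^\star|^2\sim\mu\sigma_z^2L\log(1/\mu).$$
On any network with a perfect matching, its worst-case MSD is at least $(\frac12-o(1))\log(1/\mu)$ times that of non-cooperative LMS.

For the normalized rule, (2) gives
$$\kappa=\frac2{L\sigma_x^2\sigma_z^2}\,\mathbb E\frac{|z_kx_k|^2}{(|z_kx_k|+\xi)^2}-1,$$
which tends to $2/(L\sigma_x^2\sigma_z^2)-1$ as $\xi\to0$. For small $\xi$, normalization therefore raises the threshold when $L\sigma_x^2\sigma_z^2<1$. When $L\sigma_x^2\sigma_z^2\ge2$, it makes the coefficient of the logarithm vanish for two nodes. Shortening the look-ahead step to $\varphi(q)=\beta q$ gives $\kappa=2\beta^2-1$, so that coefficient vanishes exactly when $\beta\le1/\sqrt2$.

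## V. Conclusion and perspectives

For uniform white Gaussian data and small step-sizes, we determined when inverse-square combination weights separate two close tasks whose other neighbors are sufficiently distant. The plain rule lets go only when the squared task distance is $\log(1/\mu)$ times the value at which averaging stops being useful. Its worst-case loss relative to non-cooperative LMS is therefore unbounded on every connected network.

We have not proved a matching worst-case upper bound for $N\ge3$. Our method would require an analogue of Lemma 2 for groups of three or more fused nodes. Unequal data profiles, the gradient-exchange option of [1], and the time needed to reach steady state also remain open.

## References

[1] J. Chen, C. Richard and A. H. Sayed, "Diffusion LMS over multitask networks," *IEEE Trans. Signal Process.*, vol. 63, 2015. arXiv:1404.6813.

[2] X. Zhao and A. H. Sayed, "Clustering via diffusion adaptation over networks," *Proc. Int. Workshop on Cognitive Information Processing*, 2012.

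[3] J. Chen, C. Richard and A. H. Sayed, "Adaptive clustering for multitask diffusion networks," *Proc. EUSIPCO*, 2015.

[4] X. Zhao and A. H. Sayed, "Distributed clustering and learning over networks," arXiv:1409.6111.

[5] S. Khawatmi, A. H. Sayed and A. M. Zoubir, "Decentralized clustering and linking by networked agents," arXiv:1610.09112.

[6] D. Jin et al., "Affine combination of diffusion strategies over networks," arXiv:2002.03209.

[7] Z. Wan and S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989.

[8] S. Labbi, P. Mangold and E. Moulines, "Best of both worlds in federated LSA: Speedup when possible, personalization always," arXiv:2610.11555.

[9] N. Fournier and B. Jourdain, "Stochastic particle approximation of the Keller–Segel equation and two-dimensional generalization of Bessel processes," arXiv:1507.01087.

[10] N. Fournier and Y. Tardy, "Collisions of the supercritical Keller–Segel particle system," arXiv:2110.08490.

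[11] M. Menshikov, S. Popov and A. Wade, *Non-homogeneous Random Walks: Lyapunov Function Methods for Near-Critical Stochastic Systems*, Cambridge University Press, 2016.

[12] H. Leeb and B. M. Pötscher, "Sparse estimators and the oracle property, or the return of Hodges' estimator," *J. Econometrics*, vol. 142, 2008.
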